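# A Cut Theorem for the Minimum Delay of Opportunistic Routing in Wireless Ad-hoc Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The throughput region of opportunistic routing is described by cuts. This paper shows that cuts also determine the minimum mean delay, up to a polylogarithmic factor. The model has $n$ nodes, one destination, independent Bernoulli arrivals, and receptions that are independent across transmitters and slots but arbitrarily correlated across receivers. Each set of nodes is assigned a single-queue bound, and these bounds form a convex program with value $K$. At every load inside the throughput region, the least mean backlog over all dynamic policies lies between $K/34$ and $O(\log^8(n/p))\,K$, and is at most $O(\log^3(n/p))\,(K+n)$. Here $p\le 1/2$ is a lower bound on every cut capacity and on one minus every arrival rate.**

**The factors do not depend on how close the load is to capacity. The policy that attains them is centralized and knows the model. On a line network, a factor of order $\log^{3/2}n$ is shown to be unavoidable.**

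***Index Terms*—Opportunistic routing, congestion, minimum delay, cut bounds.**

## I. Introduction

In opportunistic routing, the next relay of a packet is chosen after the outcome of a transmission is known. For a packet travelling alone, Lott and Teneketzis [1] showed that an index summarizes the optimal cost. Bhorkar, Naghshvar, Javidi, and Rao [2] took this genie-aided cost as the target for a learning scheme. They left open the minimization of expected delay when packets compete for relays. For that problem the target itself is missing, since the genie must control a Markov chain with one unbounded coordinate per node.

Backpressure [3] and the policies of [4] stabilize the network whenever this is possible, but their guarantees do not compare the delay with the optimum. Gallager's method [5] optimizes static flows, and so ignores the pooling that dynamic routing provides. Lower bounds from cuts and from Kingman's single-queue estimate [6] are classical [7]. Matching policies are known in heavy-traffic limits with one pooled bottleneck [8]–[10], and for classes of switched networks [11]. Recent work solves approximating diffusion control problems numerically [12]. We are not aware of a description of the optimum by cuts that covers general topologies and loads.

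In this paper we give such a description for the single-destination model of [1], [2]. Roughly, a set of nodes must hold as many packets as the variance of its net input divided by the routing freedom on its boundary. We prove that these requirements, together with the time that nodes spend transmitting, account for the minimum backlog up to a polylogarithmic factor. The result has the following features:

- It holds for each network, with any number of interacting bottlenecks.
- It is multiplicative. The factor depends only on $n$ and on the parameter $p$ of Assumption 1, from light traffic up to capacity.
- The factor cannot be replaced by a constant.

The upper bound uses Räcke's tree decompositions [13], which we derive in the required form from [14]. The idea of biasing random choices along such a decomposition is due to Bansal and Feldheim [15], who used it for balanced allocation on graphs. Safety stocks are standard in network control; see [8]. The main additional difficulty here is that lightly used nodes cannot afford any stock, although the routing freedom may lie with them.

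Section II gives the model and the cut bound. Section III describes the routing algorithm, CutOR, and Section IV proves the main theorem. Section V contains examples and the lower bound on the factor. Section VI concludes.

The following notation is used throughout. For a vector $z$ and a set $A$, let $z(A)=\sum_{i\in A}z_i$. The unit vectors are $e_i$, with $e_d=0$ for the destination $d$. We write $X\lesssim Y$ or $X=O(Y)$ when $X$ is at most an absolute constant times $Y$. In an undirected graph with capacities $c$, the capacity of the edges leaving $A$ is $c(\partial A)$. For a signed flow $\varphi$, the vector of net outflows at the vertices other than $d$ is $\operatorname{div}\varphi$.

## II. System Model

The network has nodes $\Theta=\{1,\dots,n\}$ and a destination $d$. In slot $t$ a packet arrives at node $i$ with probability $\lambda_i$, and $X_i(t)$ indicates this event. A transmission by $i$ in slot $t$ would be received by a random set $S_i(t)\subseteq\Theta\cup\{d\}$, which contains $i$ and has law $P(\cdot|i)$. All the $X_i(t)$ and $S_i(t)$ are independent. Only sets with $P(S|i)>0$ are considered.

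Node $i$ may pass one packet to a node $a_i(t)\in S_i(t)$. The choice $a_i(t)=i$ keeps the packet, and it is forced when $i$ is empty. Packets are neither dropped nor copied. The backlog vector starts at zero and obeys

$$Q(t+1)=Q(t)+\sum_i\big(e_{a_i(t)}-e_i+X_i(t)e_i\big).\tag{1}$$

A policy may be randomized, may know $\lambda$ and $P$, and may observe all arrivals and reception sets up to and including the current slot. Its mean backlog is

$$\bar Q=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\sum_i\mathbf E\,Q_i(t).\tag{2}$$

By Little's law, minimizing mean delay amounts to minimizing $\bar Q$.

**Problem (P)** Determine $Q^*$, the infimum of $\bar Q$ over all policies.

Our answer involves only static quantities. A *rule* $\pi$ specifies a law $\pi_i(\cdot|S)$ on $S$ for each $i$ and $S$. Let $S_i\sim P(\cdot|i)$ and $a_i\sim\pi_i(\cdot|S_i)$. The rule is *balanced for $\lambda$* if

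$$\lambda_j+\sum_i\Pr(a_i=j)=1\qquad\text{for all }j\in\Theta.\tag{3}$$

This is conservation of the flows $f_{ij}=\Pr(a_i=j)$, $j\ne i$. The *activity* of node $i$ is $\rho_i=\max_S(1-\pi_i(i|S))$. For $A\subseteq\Theta$, define

$$\begin{aligned}\sigma^2(A)&=\sum_i\operatorname{Var}1\{a_i\in A\}+\sum_{i\in A}\lambda_i(1-\lambda_i),\\ \kappa(A)&=\sum_i\mathbf E\big[\pi_i(A|S_i)(1-\pi_i(A|S_i))\big].\end{aligned}\tag{4}$$

Thus $\sigma^2(A)$ is the variance of the net input to $A$. The quantity $\kappa(A)$ measures how far this input can be steered in both directions. Their difference is

$$\nu(A)=\sum_i\operatorname{Var}\pi_i(A|S_i)+\sum_{i\in A}\lambda_i(1-\lambda_i).$$

The **cut bound** $K$ is the minimum of $b(\Theta)$ over rules $\pi$ balanced for $\lambda$ and vectors $b$ such that

$$b_i\ge\rho_i\ \ (i\in\Theta),\qquad \sigma^2(A)\le2\kappa(A)\big(1+b(A)\big)\ \ (A\subseteq\Theta).\tag{5}$$

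**Remark** This program is convex. Its last constraint reads $\sqrt{\nu(A)}\le\sqrt{\kappa(A)(1+2b(A))}$, where the left side is convex and the right side is concave. If it is feasible, the minimum is attained by compactness.

## III. Routing Algorithm

### A. Overview of CutOR

CutOR starts from a rule $\pi$ balanced for $\lambda+\eta\mathbf 1$, with $\eta>0$, and a set $H\subseteq\Theta$ of *heavy* nodes. The other nodes of $\Theta$ are *light*. The elements of $H\cup\{d\}$ are *terminals*. Section IV chooses these parameters and the ones below.

The algorithm moves *tokens*, each carrying at most one packet. The motion of a token does not depend on whether it is loaded. A token takes a first hop and then walks through light nodes until it reaches a terminal, called its *exit*. Feedback acts by biasing the exits.

*1) Sources:* There are $2n$ sources. In each slot, each source $v$ observes a state $\omega$ and launches one token.

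- A heavy node $i$ has state $S_i(t)$, and its first hop has law $\pi_i(\cdot|S_i(t))$.
- The arrival source of node $i$ has state $X_i(t)$. Its first hop is $i$ if the state is $1$, and $d$ otherwise.
- The spare source of a light node $i$ behaves like an arrival source of rate $\eta$.

Let $x_j$ be the total rate of first hops to the light node $j$.

*2) Walks:* A *type* is a nonnegative flow $g\le 2f$ on the arcs leaving light nodes, together with entry rates $x^g\ge0$. It must be conserved at every light node. Every node with positive outflow must have a $g$-positive path to a terminal. A *splitting* is a finite convex combination of types, with weights $\zeta_g$, that equals $(f,x)$.

A token whose first hop is a light node $j$ receives type $g$ with probability $\zeta_gx^g_j/x_j$. It then makes *attempts*. In an attempt at $i$, it draws $S\sim P(\cdot|i)$ and moves to $j\in S\setminus\{i\}$ with probability

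$$\frac{\pi_i(j|S)}{6\rho_i}\cdot\frac{g_{ij}}{f_{ij}}\cdot\frac{h(j)}{h(i)}.\tag{6}$$

Ratios $0/0$ are read as $0$, and $h\equiv1$ for an *unbiased* token. An unbiased attempt moves from $i$ to $j$ with probability $g_{ij}/(6\rho_i)$. Since the traffic equations have a unique solution, unbiased tokens produce the flows $f$. They make at most $6\rho_i$ attempts at $i$, in expectation, per slot of launches.

Let $\mu_v(\cdot|\omega)$ be the unbiased exit law. For distinct terminals $y,z$ and for $A\subseteq H$, put

$$c_{yz}=\sum_v\mathbf E\,\mu_v(y|\omega)\mu_v(z|\omega),\qquad \kappa_H(A)=c(\partial A),\qquad \sigma_H^2(A)=\sum_v\operatorname{Var}1\{\text{exit}_v\in A\}.\tag{7}$$

By (3), each heavy node is the exit of $1-\eta$ unbiased tokens per slot on average. Hence $\kappa_H(A)\le\sigma_H^2(A)\le|A|$. If $H=\Theta$, then $\kappa_H=\kappa$ and $\sigma_H=\sigma$.

*3) Bias:* Given an antisymmetric flow $\varphi$ with $|\varphi_{yz}|\le c_{yz}/2$, source $v$ in state $\omega$ sets

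$$h(z)=1+\sum_{y\ne z}\mu_v(y|\omega)\frac{\varphi_{yz}}{c_{yz}}\in\Big[\frac12,\frac32\Big].\tag{8}$$

By antisymmetry, $h\mu_v$ is a probability law. By (7), replacing every $\mu_v$ with $h\mu_v$ changes the vector of expected exits by $-\operatorname{div}\varphi$.

To realize this law, extend $h$ to the light nodes, separately for each type, as the unbiased mean of $h(\text{exit})$. Multiply the probability of each first hop and type by $h(\text{first hop})$, and use this $h$ in (6). The probabilities in (6) sum to at most one. Since $h$ is harmonic, this is a Doob transform: the token's whole trajectory, including its holding times, has density $h(\text{exit})\le3/2$ relative to the unbiased one.

*4) Cut systems:* Consider a connected capacitated graph containing $d$. A *cut system* is a finite indexed family of nonempty vertex sets $A\not\ni d$. Each has a weight $w_A\ge0$ and a simple path $P_A$. Let $\Delta_A$ be the divergence of the unit flow along $P_A$. The system has *depth* $D$ and *congestion* $\alpha\ge1$ if

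$$\sum_Aw_Az(A)\Delta_A=z,\qquad \sum_{A\ni y}w_A\le D,\qquad \sum_{A:\,e\in P_A}w_Ac(\partial A)\le\alpha c_e\tag{9}$$

for every vector $z$, vertex $y$, and edge $e$.

### B. Detailed description of CutOR

Slots are grouped into *rounds* of $M$ slots and *blocks* of $T=M\lceil8/\eta\rceil$ slots.

0) **Initialization:** Take a cut system on the terminals for the capacities $\tilde c=\min\{c,n^2/K\}$. For each of its sets, put $\gamma_A=\tilde c(\partial A)/(2\alpha)$ and $Y_A(0)=0$. Give each light node an empty *reserve*.

1) **Control Stage:** Let $u_A(t)$ be the point of $[-\gamma_A,\gamma_A]$ nearest to $Y_A(t)$. Let $\varphi(t)$ send $w_Au_A(t)$ along each path $P_A$. By (9), $|\varphi(t)|\le c/2$.

2) **Launch Stage:** Each source launches a token biased by $\varphi(t)$, and the token keeps this bias for life. A heavy node loads its token with a stored packet if it has one. An arrival token carries the new packet. A spare token with first hop $i$ takes a packet from the reserve of $i$, if one remains from an earlier block.

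3) **Walk Stage:** Each walking token makes one attempt per round, starting in the round after its launch. Moves take effect at the end of the round. A light node serves up to $M$ loaded tokens by actual transmissions, and any further tokens first unload into its reserve. Attempts of empty tokens are simulated. At the end of a block, all walking tokens unload into the local reserves. A token that reaches its exit leaves its packet there.

4) **Update Stage:** Let $N_y(t)$ be the number of tokens that reach their exit $y\in H$ in slot $t$. Put

$$\hat\xi(t)=N(t)-(1-\eta)\mathbf 1+\operatorname{div}\varphi(t),\qquad Y_A(t+1)=Y_A(t)-u_A(t)+\hat\xi(t)(A).\tag{10}$$

If $H$ is empty, there are no counters and all tokens are unbiased.

## IV. Tightness of the Cut Bound

Let $C(A)=\sum_{i\in A}\Pr(S_i\not\subseteq A)$ be the capacity of the cut $A$.

**Assumption 1.** *Every nonempty $A\subseteq\Theta$ has $\lambda(A)<C(A)$. The number $p\in(0,1/2]$ satisfies $C(A)\ge p$ for all such $A$, and $\lambda_i\le1-p$ for all $i$.*

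The first condition places the load inside the throughput region. For the second, it suffices that every node has a path to $d$ whose links succeed with probability at least $p$, and that $P(\{i\}|i)\ge p$ for all $i$. In that case one value of $p$ serves for all loads. Put $L=\log_2(2n/p)$.

**Theorem 1.** *Under Assumption 1,*

$$\frac K{34}\ \le\ Q^*\ \lesssim\ \min\big\{L^8K,\ L^3(K+n)\big\}.$$

We prove the two inequalities in turn. The lemmas are proved in the Appendix.

### A. Converse

**Lemma 1.** *Every policy satisfies $K\le34\bar Q$.*

The long-run decision frequencies of a policy form a balanced rule. The policy can then cancel the fluctuations of the input to $A$ only at a rate of order $\kappa(A)$. Since backpressure has finite mean backlog [3], Lemma 1 also shows that $K<\infty$.

### B. Achievability

In very light traffic, the index policy of [1] suffices.

**Lemma 2.** *If $\lambda(\Theta)\le p/(4n)$, then $Q^*\le\frac52K$.*

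From now on, $\lambda(\Theta)>p/(4n)$. Any balanced rule has $\rho(\Theta)\ge\lambda(\Theta)$, so $K>p/(4n)$. The next lemma supplies the rule used by CutOR.

**Lemma 3.** *There are $\eta\in(0,1/2]$ with $\eta K\ge2^{-O(L)}$, a rule $\pi$ balanced for $\lambda+\eta\mathbf 1$, and a vector $b$ with $b(\Theta)=2K$ and $b_i\ge\max\{\rho_i,K/n\}$, such that for all $A$,*

$$\eta|A|\le2\kappa(A),\qquad\sigma^2(A)\le8\kappa(A)(1+b(A)).\tag{11}$$

*Here $\sigma^2$ is computed with the actual rates $\lambda$.*

**Lemma 4.** *Consider a connected multigraph with $N\ge2$ vertices, at most $N^2$ edges, total capacity $c_{\rm tot}$, and minimum cut $c_{\min}$. It has a cut system with $\alpha\lesssim\log N$ and $D\lesssim\log(Nc_{\rm tot}/c_{\min})$.*

Let $H_0=\{i:b_i\ge1/40\}$, so that $|H_0|\le80K$. If $H_0\ne\Theta$, then $K<n$, and therefore $\eta\ge2^{-O(L)}$. The following lemma transfers the cut inequalities to the terminals.

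**Lemma 5.** *Let $H=H_0\ne\Theta$. There are a splitting and a vector $\beta$ on $H$, with $\beta_y\ge1+b_y$ and $\beta(H)\lesssim LK$, such that for all nonempty $A\subseteq H$,*

$$\sigma_H^2(A)+\eta\lesssim L^4\kappa_H(A)\beta(A).$$

**Lemma 6.** *Let $H$ be $\Theta$ or $H_0$, let $\beta_y\ge1+b_y$ on $H$, and let $\Gamma\ge1$. Suppose that all nonempty $A\subseteq H$ satisfy*

$$\sigma_H^2(A)\le\Gamma\kappa_H(A)\beta(A),\qquad \kappa_H(A)\ge2^{-O(L)}/K.$$

*Then CutOR, with the cut system of Lemma 4 and a suitable $M=O(L)$, has*

$$\bar Q\lesssim L^3\Gamma\beta(H)+L^2K.$$

*Proof of the upper bound in Theorem 1:* First take $H=\Theta$, $\beta=\mathbf 1+b$, and $\Gamma=8$. Lemmas 3 and 6 give $Q^*\lesssim L^3(K+n)$. If $H_0=\Theta$, then $n\le80K$, and both bounds follow.

Otherwise take $H=H_0$. Lemma 5 gives $\Gamma\lesssim L^4$ and $\kappa_H(A)\gtrsim\eta/(L^5K)$. Lemma 6 then gives $Q^*\lesssim L^8K$. ∎

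## V. Examples and the Size of the Gap

*1) One queue:* Let $n=1$, and let $\rho$ be the arrival rate $\lambda$ divided by the link probability. The cut constraint is $b\ge(\rho-\lambda)/(1-\rho)$. The exact minimum backlog is this quantity plus $\lambda$.

*2) A tandem:* Let $n$ nodes form a directed path with link probabilities $1/2$, fed at its first node at rate $1/2-\epsilon$. The balanced rule is unique, and $\kappa(\{i\})\le2\epsilon$ for every $i$. Hence $K\gtrsim n/\epsilon$ for small $\epsilon$. The ordinary slack $C(A)-\lambda(A)$ is small only for sets containing the first node, so it cannot replace $\kappa$ in (5).

*3) A line of gateways:* Place $n$ nodes on a line, and let $q\le1/3$. A transmission reaches $d$ alone with probability $q$, reaches each neighbor alone with probability $q$, and otherwise reaches no other node. Let $\lambda_i=q(1-\epsilon)$. Assumption 1 holds with $p=q$.

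Consider the rule that uses a reception by $d$ with probability $1-\epsilon$ and a lateral reception with probability $1/2$. It is balanced. Every nonempty proper subset has $\kappa(A)\ge q/4$ and $\sigma^2(A)\le4q|A|$. Also $\sigma^2(\Theta)\le2\kappa(\Theta)/\epsilon$. Therefore

$$K\le8n+1/\epsilon.$$

Without lateral moves, the backlog is of order $n/\epsilon$ for small $\epsilon$. By Theorem 1, a line is enough to pool all $n$ gateways up to a factor $O(L^3)$. Part of this factor is necessary.

**Theorem 2.** *For the line of gateways with $q=n^{-6}$, $\epsilon=1/n$, and $n$ sufficiently large,*

$$K\le9n\qquad\text{and}\qquad Q^*\gtrsim n\log^{3/2}n.$$

The proof is given in Appendix G. Here $L$ is of order $\log n$, so neither exponent in Theorem 1 can be lowered below $3/2$.

## VI. Conclusions

We showed that single-queue bounds on cuts determine the minimum mean delay of single-destination opportunistic routing, within a factor polylogarithmic in $n/p$. This provides, under congestion, a benchmark like the one that the index of [1] provides for a lone packet. The converse applies in particular to distributed policies and to policies that must learn the model.

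The best exponent is not determined. It lies between $3/2$ and $3$ for the comparison with $K+n$, and between $3/2$ and $8$ for the comparison with $K$. CutOR is centralized and uses the model, and we make no claim about its running time. Attaining the cut bound with the short local messages of [2] is left open, as are several destinations and interference between transmitters.

## Appendix

We use three elementary estimates. If $X\in[0,1]$ has mean $m$, then convexity gives

$$\mathbf E|X-m|\le2m(1-m).\tag{12}$$

If $m=(m'+m'')/2$ with $m',m''\in[0,1]$, then $|m'-m|\le\min\{m,1-m\}$. Hence

$$|m'-m|\le2m(1-m),\qquad(m'-m)^2\le m(1-m).\tag{13}$$

Finally, let $\operatorname{out}(A)=\sum_{i\in A,\,j\notin A}f_{ij}$. The variance $\sigma^2(A)$ is at most the outflow of $A$ plus its inflow, arrivals included. For a rule balanced for $\lambda$, this gives

$$\sigma^2(A)\le2\operatorname{out}(A)\le2\rho(A).\tag{14}$$

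### A. Proof of Lemma 1

Assume $\bar Q<\infty$. The total backlog grows by at most $n$ per slot. If its mean at time $\tau$ is $x$, then its mean is at least $x/2$ in each of the preceding $\lfloor x/(2n)\rfloor$ slots. By (2), $x=o(\tau)$.

Choose a sequence of horizons along which the time averages of $\mathbf EQ_i(t)$ and of $\Pr(a_i(t)=j\mid S_i(t)=S)$ converge. Call the limits $q_i$ and $\pi_i(j|S)$. Then $q(\Theta)\le\bar Q$, and $\pi$ is balanced by (1). Since $Q_i(t)$ is independent of $S_i(t)$,

$$\Pr(a_i(t)\ne i\mid S_i(t)=S)\le\Pr(Q_i(t)>0).$$

Hence $\rho_i\le q_i$. We show that $b=34q$ satisfies (5). Fix $A$, and write $q,\kappa,\nu,\sigma^2$ for the values at $A$.

If $q<1/2$, the terms $i\in A$ in (4) give $\kappa\ge(1-q)\operatorname{out}(A)$. By (14), $\sigma^2\le2\kappa/(1-q)\le2\kappa(1+2q)$.

Now let $q\ge1/2$. We may assume $\nu>0$. The increment of the backlog of $A$ in slot $t$ is

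$$\Big[\sum_{i\in A}X_i(t)+\sum_i\pi_i(A|S_i(t))-|A|\Big]+\sum_i\Big[1\{a_i(t)\in A\}-\pi_i(A|S_i(t))\Big].$$

The first bracket is i.i.d. over time, with mean zero and variance $\nu$. Let $W_r$ be its sum over $r$ slots. The expected absolute values of the other brackets have total time average $2\kappa$. Summing over $r$ consecutive slots and averaging over the starting time gives

$$\mathbf E|W_r|\le2q+2r\kappa.$$

The variable $W_r$ is a sum of independent centered terms bounded by one. If $r\nu\ge1$, then $\mathbf EW_r^4\le4(r\nu)^2$, and Hölder's inequality gives $\mathbf E|W_r|\ge\sqrt{r\nu}/2$.

Take $r=\lceil64q^2/\nu\rceil$. The two estimates give $r\kappa\ge q$. By (14), $\nu\le2q\le4q^2$, so $r\le68q^2/\nu$. Thus $\nu\le68q\kappa$, and $\sigma^2\le2\kappa(1+34q)$. ∎

### B. Proof of Lemma 2

**Fact 1** ([1]). If every node can reach $d$, then the least expected numbers of slots $V_i$ needed to deliver a lone packet satisfy $V_d=0$ and $V_i=1+\mathbf E\min_{j\in S_i}V_j$.

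Summing these equations gives $n=\int_0^\infty C(\{i:V_i>s\})\,ds$, so $V_i\le n/p$. Let $a=\sum_i\lambda_iV_i$, which is at most $1/4$. For an optimal rule in (5), equation (3) and Fact 1 give

$$a=\sum_i\mathbf E(V_i-V_{a_i})\le\sum_i\rho_i\le K.$$

Let every nonempty node forward to a receiver with the least $V_j$. Put $U=\sum_iQ_iV_i$ and $N=\sum_iQ_i$. Transmissions increase neither quantity. When $N>0$, they reduce $U$ by at least one in expectation. Including arrivals, the expected increment of $UN$ is at most

$$-N+aN+\lambda(\Theta)U+a+a\lambda(\Theta)\le-N/2+5a/4.$$

Averaging over time gives $\bar Q\le5a/2$. ∎

### C. Proof of Lemma 3

Let $\epsilon=\min_{A\neq\emptyset}(C(A)-\lambda(A))/|A|\in(0,1]$. Form a flow network with an arc of capacity $P(S|i)$ from $i$ to a new vertex $(i,S)$, and with unbounded arcs from $(i,S)$ to the members of $S$. By max-flow min-cut, the supplies $\lambda_i+\epsilon$ can be routed to $d$. Divide the flows out of $(i,S)$ by $P(S|i)$, and assign the unused probability to $i$. This gives a rule $\pi^\epsilon$ balanced for $\lambda+\epsilon\mathbf 1$.

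Let $(\pi^*,b^*)$ be optimal in (5), with cut quantities $\kappa^*$ and $\nu^*$. We first show that

$$\epsilon K\ge p^3/(12n^2).\tag{15}$$

Let $A$ attain $\epsilon$. If $\epsilon|A|\ge p/2$, then (15) follows from $K>p/(4n)$. Otherwise $\lambda(A)\ge p/2$, and so $\nu^*(A)\ge p^2/2$. The nodes of $A$ contribute at most $C(A)-\operatorname{out}(A)$ to $\kappa^*(A)$. The other nodes contribute at most $\operatorname{out}(A)-\lambda(A)$. Thus $\kappa^*(A)\le\epsilon n$, and (5) gives

$$p^2/2\le\epsilon n(1+2K)\le6\epsilon Kn^2/p.$$

This proves (15).

Now put

$$\chi=\min\{1/2,K/n\},\quad\eta=\chi\epsilon,\quad\pi=(1-\chi)\pi^*+\chi\pi^\epsilon,\quad b_i=b_i^*+K/n.$$

All claims except (11) follow directly. The rule $\pi$ is the average of $\pi^*$ and another rule. Concavity gives $\kappa^*\le2\kappa$. Equations (3) and (13) give

$$\eta|A|=\sum_i\mathbf E[\pi_i^*(A|S_i)-\pi_i(A|S_i)]\le2\kappa(A),\qquad \nu\le2\nu^*+2\kappa.$$

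Combining these with $\nu^*(A)\le\kappa^*(A)(1+2b(A))$ proves (11). ∎

### D. Proof of Lemma 4

This is the argument of [13], with the depth recorded.

**Fact 2** ([14]). Consider an $N$-point metric whose nonzero distances lie in $(1,2^D]$. There are random nested partitions $\mathcal P_0,\dots,\mathcal P_D$, running from singletons to the whole set, with the following properties. The parts of $\mathcal P_\ell$ have diameter at most $2^{\ell+1}$, and for all $y,z$,

$$\sum_\ell2^\ell\Pr(\mathcal P_\ell\text{ separates }y,z)\lesssim\log N\cdot\operatorname{dist}(y,z).$$

Let $D=\lceil\log_2(4N^3c_{\rm tot}/c_{\min})\rceil$. A *tree* consists of nested partitions $\mathcal P_0,\dots,\mathcal P_D$, from singletons to the whole set, together with the following choices. Each part has a representative, which is $d$ whenever the part contains $d$. Each part $A\not\ni d$ has a simple path $P_A$ from its representative to that of its parent.

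With unit weights, every tree satisfies the first condition of (9), by telescoping for $z=e_y$. It also satisfies the second. There are finitely many trees. By the minimax theorem, some mixture of them satisfies the third condition, provided the following holds: for all lengths $l_e\ge0$ with $\sum_ec_el_e=1$, some tree has

$$\sum_Ac(\partial A)\operatorname{length}(P_A)\lesssim\log N.$$

Add $1/c_{\rm tot}$ to every length, so that $\sum_ec_el_e=2$. The edges of capacity at least $c_{\min}/N^2$ connect the graph. Hence all nonzero distances lie between $1/c_{\rm tot}$ and $2N^3/c_{\min}$.

Rescale the lengths by $2c_{\rm tot}$, apply Fact 2, and use shortest paths. A part at level $\ell$ has a path of length at most $2^{\ell+2}$. An edge leaves at most two parts at each level. The expected sum is therefore $O(\log N)\sum_ec_el_e$, and undoing the scaling gives the claim. ∎

### E. Proof of Lemma 5

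The pair $(f,x)$ is itself a type, because the spare sources force a positive flow out of every nonempty set of light nodes. If $H$ is empty, this type alone suffices. Otherwise, let $\mu^0$ be the exit law when only this type is used. For $A\subseteq H$, put

$$\tilde\nu(A)=\sum_v\operatorname{Var}\mu_v^0(A|\omega)+\eta|A|\le2|A|.$$

*Step 1: The noise at the terminals obeys the cut inequalities.* Let $A\subseteq\Theta$ meet $H$, so that $b(A)\ge1/40$. For each source,

$$\operatorname{Var}1\{\text{exit}\in A\}\le2\operatorname{Var}1\{\text{first hop}\in A\}+2\Pr(\text{the walk crosses the cut }A).$$

The first-hop variances sum to at most $\sigma^2(A)+\eta|A|$. The crossing probabilities sum to at most the flow on arcs that leave light nodes and cross the cut. This flow is at most $2\kappa(A)$, since light nodes have $\rho_i<1/40$. By (11),

$$\tilde\nu(A\cap H)\lesssim\kappa(A)b(A).\tag{16}$$

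This also holds when $A\cap H$ is empty.

*Step 2: Routing a sample of the noise.* Fix $r\in\{1,2,4,\dots,2^{J-1}\}$, with $J$ to be chosen. The function $\tilde\nu(A)$ is a positive semidefinite quadratic form in the indicator of $A$. Hence there is a random vector $W$, supported on $H$ and linear in finitely many independent uniform signs, with $\operatorname{Var}W(A)=r\tilde\nu(A\cap H)$.

Let $c^\pi_{jk}=\sum_i\mathbf E\,\pi_i(j|S_i)\pi_i(k|S_i)$. Form a graph on $\Theta\cup\{d\}$ with capacities $rc^\pi$, and add a *storage edge* of capacity $b_j$ from each $j$ to $d$. The cut $A$ has capacity $r\kappa(A)+b(A)$. By (16), the standard deviation of $W(A)$ is at most a constant times this capacity.

Take a cut system for this graph from Lemma 4, and route $W$ by sending $w_AW(A)$ along each $P_A$. By (9), the flow on each edge has standard deviation $O(L)$ times the edge's capacity. Apply Hoeffding's inequality and a union bound. With probability at least $15/16$, all flows are at most $\Lambda$ times capacity, where $1\le\Lambda\lesssim L^{3/2}$.

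Call the outcomes in this event *scenarios*, and let $\mathbf E_r$ denote expectation conditioned on it. By the Paley–Zygmund inequality, a linear combination of signs has absolute value at least half its standard deviation with probability at least $3/16$. Consequently,

$$\mathbf E_r|W(A)|\ge\sqrt{r\tilde\nu(A)}/16\qquad(A\subseteq H).\tag{17}$$

In a scenario, divide the flow on the non-storage edges by $2\Lambda r$, and call the result $\varphi$. Then $|\varphi|\le c^\pi/2$. Applying (8) to $\pi$ and $c^\pi$ gives a rule $\pi'$ with $|\pi'-\pi|\le\pi/2$. Its imbalance $\delta_j=\sum_i\mathbf E(\pi'_i-\pi_i)(j|S_i)$ equals $-(\operatorname{div}\varphi)_j$. The storage edge of $j$ carries at most $\Lambda b_j$, so

$$\sum_{j\text{ light}}|\delta_j|\le K/r,\qquad |W(A)|\le\Lambda b(A)+2\Lambda r|\delta(A)|.\tag{18}$$

*Step 3: The splitting.* Let $f'$ and $x'$ be the flows and entry rates under $\pi'$. Decompose $f'$, on the arcs leaving light nodes, into cycles and paths. Each path starts from an entry or from a deficit $\delta_j<0$. It ends at a terminal or at a surplus $\delta_j>0$.

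Keep the paths that run from entries to terminals. They form a type $g\le3f/2$, with $x^g\le x'\le3x/2$. By (18), the discarded entry rate and the discarded flow into terminals total at most $K/r$.

Let $(\bar g,\bar x)$ be the average of these types over the scenarios and the $J$ scales. Define the splitting as follows:

- The type $(f,x)$ has weight $1/2$.
- Each scenario type has weight $1/(4J)$ times its conditional probability.
- The pair $(2f-\bar g,\,2x-\bar x)$ has weight $1/4$. Its flow lies between $f/2$ and $2f$, so it is a type.

*Step 4: The splitting retains the routing freedom.* Fix a nonempty $A\subseteq H$. Let $\theta(j)$ be the unbiased probability of exiting in $A$ given first hop $j$. Let $\theta^g(j)$ be the same probability given also the type $g$. In each scenario,

$$\delta(A)=\sum_{i\in H}\mathbf E\sum_j(\pi_i'-\pi_i)(j|S_i)\theta(j)+\sum_{j\text{ light}}x^g_j\big(\theta^g(j)-\theta(j)\big)+\ell^+(A)-\ell^-(A).$$

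Here $\ell^+$ is the discarded flow into the terminals. The vector $\ell^-$ is the exit flow that the entries $x'-x^g$ would produce under the splitting. Both are nonnegative and do not depend on $A$. Their sum $\ell$ satisfies $\ell(H)\le K/r$.

In the first term, center $\theta$ at $\mu_i(A|S_i)$ and apply (12). This bounds its absolute value by $\kappa_H(A)$. For the second term, (12) and the law of total variance give

$$\sum_g\zeta_g\sum_jx_j^g|\theta^g(j)-\theta(j)|\le2\sum_jx_j\theta(j)(1-\theta(j))\le2\kappa_H(A).$$

Therefore $\mathbf E_r|\delta(A)|\le9J\kappa_H(A)+\mathbf E_r\ell(A)$.

Define $\beta_y=1+b_y+\sum_rr\,\mathbf E_r\ell_y$. Then $\beta(H)\le(82+J)K$. By (17) and (18),

$$\sqrt{r\tilde\nu(A)}/16\le18\Lambda Jr\kappa_H(A)+2\Lambda\beta(A).$$

Take the least power of two $r$ with $r\tilde\nu(A)\ge(64\Lambda\beta(A))^2$. It exceeds one, since $\tilde\nu(A)\le2\beta(A)$. It is at most $J^22^{O(L)}$, since $\tilde\nu(A)\ge\eta\ge2^{-O(L)}$ and $K<n$. Thus some $J=O(L)$, fixed in advance, covers all $A$. For this $r$ we obtain $\beta(A)\le9Jr\kappa_H(A)$, and hence

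$$\tilde\nu(A)\lesssim J\Lambda^2\kappa_H(A)\beta(A).$$

Finally, $\mu$ is the average of $\mu^0$ and another law. By (13), $\sigma_H^2\le2\tilde\nu+3\kappa_H$. Since $J\Lambda^2\lesssim L^4$, the lemma follows. ∎

### F. Proof of Lemma 6

Every attempt uses a fresh reception set, whether real or simulated. For the analysis, we may therefore sample each token's entire trajectory at launch. Conditional expectations below are taken given the trajectories of all tokens launched earlier.

We use two tail estimates. First, suppose that indicators are revealed in sequence, with conditional probabilities bounded by constants whose sum is $m$. Their sum $I$ has $\mathbf Ee^I\le e^{2m}$, so

$$\Pr(I\ge2m+x)\le e^{-x}.\tag{19}$$

Second, let $a\ge0$, and suppose that $\Pr(R_k>a+x)\le2e^{-x/B}$ for all $k\ge0$ and $x\ge0$. A union bound gives, for $s>0$,

$$\mathbf E\sup_k(R_k-ks)^+\lesssim a+B\log(2+B/s).\tag{20}$$

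*Step 1: Walking tokens.* Let $I_y(t)$ count the tokens that are walking at the start of slot $t$ and have exit $y$. A token making $k\ge1$ attempts lives for at most $2kM$ slots. The bias has density at most $3/2$. Thus $\mathbf EI_y(t)\le m_y$, where

$$m_y=3M\sum_v\mathbf E_{\rm unbiased}\big[\text{number of attempts};\ \text{exit}=y\big].$$

For the same reason, (19) applies to $I(t)(A)$ with $m=m(A)$. Summing over all terminals gives $\sum_ym_y\le18M\rho(\Theta)\lesssim LK$. This bounds the mean number of packets carried by walking tokens.

*Step 2: Heavy nodes.* Assume $H\neq\emptyset$. If the cut $A$ contains a truncated edge, then $\tilde c(\partial A)\beta(A)\ge n\ge\sigma_H^2(A)$, because $\beta_y\ge K/n$. Hence, for all $A$,

$$\sigma_H^2(A)\le\Gamma\tilde c(\partial A)\beta(A).\tag{21}$$

All cuts of $\tilde c$ lie between $2^{-O(L)}/K$ and $2^{O(L)}/K$. Lemma 4 therefore gives $D,\alpha\lesssim L$. Put $\eta'=\min\{\eta/(nD),\min_A\gamma_A\}$. Then $\gamma_A/\eta'\le2^{O(L)}$ for all $A$. The factors of $K$ cancel in this ratio, which is why the load does not enter the final bound.

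Let $Z(t)=\sum_{s<t}(N(s)-(1-\eta)\mathbf 1)$. By (9), (10), and induction,

$$Z(t)=\sum_Aw_AY_A(t)\Delta_A.$$

The number $Q'_y$ of packets stored at a heavy node $y$ satisfies $Q'_y(t+1)\le(Q'_y(t)-1)^++N_y(t)$. Consequently,

$$Q'_y(t)\le1+\max_{u\le t}\big(Z_y(t)-Z_y(u)-\eta(t-u)\big).$$

Fix $t$, and let $Y_A^*=\max_{u\le t}(|Y_A(u)|-\eta'(t-u))$. Since $\sum_Aw_A\le nD$, and since $\Delta_A$ has at most two nonzero entries, each $\pm1$,

$$\sum_{y\in H}Q'_y(t)\le|H|+4\sum_Aw_AY_A^*.\tag{22}$$

*Step 3: One counter.* Fix $A$, and write $\gamma=\gamma_A$. Let $\xi(s)$ be the number of tokens launched in slot $s$ with exit in $A$, minus its conditional mean. That mean is $(1-\eta)|A|-(\operatorname{div}\varphi(s))(A)$. Therefore

$$\hat\xi(s)(A)=\xi(s)-I(s+1)(A)+I(s)(A).$$

Put $\Xi(s,u)=\sum_{s\le k<u}\xi(k)$. Unrolling (10) gives

$$|Y_A(u)|\le\gamma+\max_{s\le u}\Big(\Big|\sum_{s\le k<u}\hat\xi(k)(A)\Big|-\gamma(u-s)\Big).$$

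Since $\eta'\le\gamma$, it follows that

$$\begin{aligned}Y_A^*\le\gamma&+\max_{s\le u\le t}\Big(|\Xi(s,u)|-\frac\gamma2(u-s)-\frac{\eta'}4(t-s)\Big)\\&+\max_{s\le t}\Big(I(s)(A)-\frac{\eta'}4(t-s)\Big).\end{aligned}\tag{23}$$

The last maximum vanishes if $H=\Theta$. Otherwise $K<n$, so $\eta'\ge2^{-O(L)}$. By (19) and (20), its mean is then $O(m(A)+L)$.

We turn to the first maximum. Conditionally, $\xi(s)$ is a sum of independent centered indicators, with total variance at most $\frac32\sigma_H^2(A)$. Let $B=1+6\sigma_H^2(A)/\gamma$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, bounds the conditional mean of $e^{\pm\xi(s)/B}$ by $e^{\gamma/(4B)}$. Put

$$s_k=(t-k\lceil B/\gamma\rceil)^+,\qquad R_k=\sup_{u\ge s_k}\big(|\Xi(s_k,u)|-\gamma(u-s_k)/4\big).$$

The maximal inequality for nonnegative supermartingales gives $\Pr(R_k>x)\le2e^{-x/B}$. If $s_k\le s<s_{k-1}$ and $u\ge s$, then

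$$|\Xi(s,u)|\le2R_k+\gamma(u-s)/4+B/2,\qquad t-s\ge(k-1)B/\gamma.$$

By (20), the first maximum in (23) has mean $O(B\log(2+\gamma/\eta'))=O(BL)$.

By (21), $B\lesssim L\Gamma\beta(A)$. Also $\gamma\le|A|\le\beta(A)$. Thus $\mathbf EY_A^*\lesssim L^2\Gamma\beta(A)+m(A)$. The depth bound and (22) now give, uniformly in $t$,

$$\sum_{y\in H}\mathbf EQ'_y(t)\lesssim L^3\Gamma\beta(H)+L^2K.$$

*Step 4: Reserves.* Fix a light node $i$. Let $U_k$ be its reserve at the start of block $k$. During that block, let $F_k$ packets be unloaded there, and let $E_k$ spare tokens start there. Then

$$U_{k+1}=(U_k-E_k)^++F_k,\qquad F_k\le G:=2nT.$$

Call the block *good* if $E_k>M$ and if at most $M$ of the tokens launched in it make an attempt at $i$ in any one round, up to and including the first round of the next block.

For each round, (19) applies with $m=9M\rho_i\le0.225M$. Combining this with a Chernoff bound for $E_k$, the block is bad with conditional probability at most

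$$\delta=(\lceil8/\eta\rceil+2)e^{-M/2}.$$

Since $1/\eta$ and $1/K$ are at most $2^{O(L)}$, some $M=O(L)$ gives $\delta G^2\le\min\{1/6,K/n\}$.

In a good block, packets are unloaded at $i$ only at the end, and $F_k\le M$. It also follows that $\mathbf EF_k\le9M\rho_i+\delta G$.

Let $O_k=(U_k-M)^+$. In a good block $O_{k+1}\le(O_k-1)^+$, and in every block $O_{k+1}\le O_k+G$. The conditional mean increment of $O_k^2$ is therefore at most

$$-(1-\delta)O_k+\delta(2GO_k+G^2)\le-O_k/2+\delta G^2.$$

So the long-run average of $\mathbf EO_k$ is at most $2\delta G^2$.

Finally, $U_{k+1}\le F_k+O_k+M\,1\{\text{block }k\text{ is bad}\}$, and the reserve never exceeds $U_k+F_k$ during block $k$. Its long-run mean is thus $O(M\rho_i+K/n)$. Summing over the light nodes gives $O(LK)$. Together with Steps 1 and 3, this accounts for all packets. ∎

### G. Proof of Theorem 2

The bound on $K$ was shown in Section V. A *down-set* of a rectangle is a subset closed under decreasing either coordinate. The following fact is Shor's lower bound for up-right matching, restated through Hall's theorem.

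**Fact 3** ([16]). Place $N$ independent uniform points in a rectangle, and give them independent uniform signs. The expected maximum, over down-sets, of the sum of the signs is $\Omega(\sqrt N\log^{3/4}N)$.

Fix a policy with $\bar Q<\infty$, an integer $1\le s\le n$, and a window of $T=sn/q$ slots. Identify node $i$ in slot $t$ of the window with a unit cell of $[0,n]\times[0,T]$. Call a cell an *opportunity* if $d\in S_i(t)$.

For a nonincreasing integer function $\psi\ge0$ with $\psi(0)=T$, let $R=\{(i,t):t<\psi(i)\}$. Its *border* consists of the cells with $\psi(i)\le t\le\psi(i-1)$.

A packet delivered from $R$ was present when the window began, arrived in $R$, or entered $R$ through a lateral reception on the border. Hence

$$\begin{aligned}\text{opportunities in }R-\text{arrivals in }R\ \le\ &\text{initial backlog}\\&+\text{lateral receptions on the border}\\&+\text{unused opportunities in the window}.\end{aligned}\tag{24}$$

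As in Appendix A, the delivery rate equals the arrival rate. Averaged over the start of the window, the last term of (24) therefore has mean $qT=sn$.

Group each column into runs of $1/q$ cells. Every border is covered by a monotone path of at most $(s+1)n$ runs, and there are at most $2^{(s+1)n}$ such paths. By (19) and a union bound, the largest number of lateral receptions on a border has mean $O(sn)$.

Now take two independent Poisson processes of intensity $q$ on the rectangle, one positive and one negative. Couple their cell counts, respectively, with the opportunities and with a Bernoulli$(q)$ field containing the arrivals. The coupling fails with probability at most $2nTq^2=2sn^{-4}$. By Cauchy–Schwarz, the expected number of Poisson points on that event is $O(s^{3/2})=O(sn)$.

Given a down-set, let $R$ be the union of the cells that it contains. The rest of the down-set lies in the border of $R$. By the same union bound, the largest number of Poisson points on a border has mean $O(sn)$.

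The total number of points is Poisson with mean $2sn^2$. Maximize (24) over $R$, take expectations, and average over the start of the window. Fact 3 gives

$$\bar Q\ge c_1n\sqrt s\,\log^{3/4}n-c_2sn$$

for absolute constants $c_1,c_2>0$. Choosing $s=\lfloor(c_1/2c_2)^2\log^{3/2}n\rfloor$ proves the theorem. ∎
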